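\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}

\title{\LARGE\bf A Sine Barrier for the Geometric Heat Flow Equation:\\
A Short Proof of Exponential Convergence Under a Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric heat flow equation computes geodesics by deforming a curve whose endpoints are held fixed.
A theorem of Gessow and Lopez states that the curve converges exponentially in $L_2$ to a geodesic when a curvature term, evaluated along the flow, stays uniformly below $4$.
We give a short proof of this theorem for smooth solutions on complete Riemannian manifolds.
The maximum principle keeps the speed of the deformation under a decaying sine.
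Because the sine vanishes at the first endpoint, the tangent vector there converges, and the limit curve is the geodesic launched with the limiting vector.
No invariance principle, Lyapunov functional, or passage to a subsequence is needed.
The argument also raises the threshold from $4$ to $\pi^2$ and shows that the convergence is uniform along the curve.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A geodesic between two prescribed points is needed at every step of a contraction-based controller \cite{manchester}, and similar boundary value problems arise in motion planning \cite{belabbas}.
One way to find it is shooting, in which the initial velocity of a geodesic is adjusted until the far endpoint is correct.
Another is the geometric heat flow, which keeps both endpoints correct and moves the curve in the direction of its acceleration.
This flow is the one-dimensional case of the harmonic map heat flow of Eells and Sampson \cite{eells}.

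For non-positive curvature, Hartman \cite{hartman} applied the maximum principle to the velocity of the flow and proved convergence, Hamilton \cite{hamilton} treated fixed boundary values, and Slegers \cite{slegers} obtained an exponential rate for non-degenerate limits.
For closed curves in compact manifolds, geodesics are extracted from the flow by compactness \cite{ottarsson,jost,linwang}.
The curve shortening flow with fixed endpoints was studied with Wirtinger's inequality in \cite{allen}.
The work closest to ours is that of Gessow and Lopez \cite{gessow}, whose exponential convergence theorem allows a limited amount of positive curvature.
They obtain a limit from an infinite-dimensional version of LaSalle's invariance principle, and bound the velocity of the flow using a parallel frame, a Poincar\'e inequality, and a Lyapunov functional.
Assuming a uniform bound on the metric tensor, they then deduce a rate for the energy.
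Their last step, from a rate for the energy to a rate for the curve, is stated without an estimate.

The contribution of this paper is a proof that gets the limit and the rate from a single pointwise bound,
\begin{equation*}
    |\partial_\tau c(s,\tau)| \leq A e^{-\lambda \tau} \sin \pi s,
\end{equation*}
where $s \in [0,1]$ runs along the curve $c$ and $\tau$ is the flow time.
By the flow equation, this bound says that the acceleration of the curve tends to zero.
Divided by $s$, it says as $s \to 0$ that the initial velocity of the curve converges.
The limit can then be found by shooting, which is a question about an ordinary differential equation.
The tools are classical: the maximum principle is used in the manner of \cite{hartman,hamilton}, and barriers are the standard way to bound a derivative at the boundary \cite[Ch.~14]{gilbarg}.
We have not seen them combined with shooting to identify the limit of this flow.
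From \cite{gessow} we keep the evolution equation for $\partial_\tau c$, which we derive again in one line.

\textit{Notation:}
The inner product $\langle \cdot,\cdot\rangle$, norm $|\cdot|$, and distance $d$ are those of the Riemannian metric.
The $L_2[0,1]$ norm in the variable $s$ is $\|\cdot\|$, and the $L_2$ distance between two curves is $d_2(a,b) = \|d(a(\cdot),b(\cdot))\|$.
We shorten $f(\cdot,\tau)$ to $f(\tau)$.

\section{Riemannian Geometry Preliminaries}
\label{sec:preliminaries}

Let $(\M,g)$ be a connected Riemannian manifold without boundary.
The following facts can be found in \cite{docarmo}.
Along a smooth map $c(s,\tau)$ into $\M$, the covariant derivatives $D_s$ and $D_\tau$ obey the product rule for $\langle\cdot,\cdot\rangle$.
In particular, a vector field $W$ along a curve satisfies
\begin{equation}
    \label{eq:length}
    \bigl|\, |W(b)| - |W(a)| \,\bigr| \leq \int_a^b |D_s W| \, ds .
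\end{equation}
The order of differentiation is exchanged by the rules
\begin{equation}
    \label{eq:commute}
    \begin{aligned}
        D_\tau \partial_s c &= D_s \partial_\tau c, \\
        D_\tau D_s W &= D_s D_\tau W + R(\partial_\tau c,\partial_s c) W,
    \end{aligned}
\end{equation}
where $R$ is the curvature tensor, with the sign used in \cite{gessow}.

The acceleration of a curve is $D_s \partial_s c$.
In coordinates it equals $\partial_s^2 c + \Gamma(\partial_s c,\partial_s c)$, where $\Gamma$ collects the Christoffel symbols.
A geodesic is a curve of zero acceleration, and the one leaving $x$ with velocity $w$ is $s \mapsto \exp_x(sw)$.
If $\M$ is complete, the Hopf--Rinow theorem says that $\exp$ is defined on all of $T\M$ and that closed balls are compact.

\section{Main Results}
\label{sec:main}

Fix $\alpha > 0$ and $p,q \in \M$.
Throughout, $c : [0,1] \times [0,\infty) \to \M$ is a given smooth solution of the geometric heat flow equation
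\begin{equation}
    \label{eq:flow}
    \partial_\tau c = \alpha D_s \partial_s c, \qquad c(0,\tau) = p, \quad c(1,\tau) = q.
\end{equation}
The field $J = \partial_\tau c$ vanishes at $s = 0$ and $s = 1$.
Applying $D_\tau$ to \eqref{eq:flow} and using \eqref{eq:commute} gives
\begin{equation}
    \label{eq:jacobi}
    D_\tau J = \alpha \bigl( D_s^2 J + R(J,\partial_s c)\partial_s c \bigr),
\end{equation}
which is called the Jacobi heat flow equation in \cite{gessow}.
The curvature condition is that, for some constant $\kappa < \pi^2$,
\begin{equation}
    \label{eq:curvature}
    \langle J, R(J,\partial_s c)\partial_s c \rangle \leq \kappa |J|^2 \quad \text{for all } (s,\tau).
\end{equation}
The hypothesis of \cite{gessow}, where $|J|^2$ is computed in an orthonormal frame, implies \eqref{eq:curvature} with $\kappa \leq 4$.
We set
\begin{equation*}
    \lambda = \alpha(\pi^2 - \kappa) > 0.
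\end{equation*}
The first step compares \eqref{eq:jacobi} with the scalar equation
\begin{equation}
    \label{eq:scalar}
    \partial_\tau h = \alpha ( \partial_s^2 h + \kappa h ).
\end{equation}

\begin{proposition}
    \label{prop:comparison}
    Let $J$ be a smooth vector field along $c$ that vanishes at $s = 0,1$ and satisfies \eqref{eq:jacobi} and \eqref{eq:curvature}.
    Let $h \geq 0$ be continuous for $\tau \geq 0$ and a smooth solution of \eqref{eq:scalar} for $\tau > 0$.
    If $|J| \leq h$ at $\tau = 0$, then $|J| \leq h$ for all $\tau$.
\end{proposition}

\begin{proof}
    The function $u = |J|$ is smooth where it is positive.
    There $|\partial_s u| \leq |D_s J|$, so differentiating $u^2 = \langle J,J \rangle$ twice gives
    \begin{equation*}
        u \, \partial_s^2 u = \langle J, D_s^2 J \rangle + |D_s J|^2 - (\partial_s u)^2 \geq \langle J, D_s^2 J \rangle .
    \end{equation*}
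    Since $u \, \partial_\tau u = \langle J, D_\tau J\rangle$, it follows from \eqref{eq:jacobi} and \eqref{eq:curvature} that $\partial_\tau u \leq \alpha(\partial_s^2 u + \kappa u)$.
    Hence $z = e^{-\alpha \pi^2 \tau}(u - h)$ satisfies
    \begin{equation}
        \label{eq:z}
        \partial_\tau z - \alpha \, \partial_s^2 z \leq -\lambda z \quad \text{wherever } u > 0.
    \end{equation}
    Suppose $z$ has a positive maximum on some rectangle $[0,1] \times [0,T]$.
    At the maximum point $u > h \geq 0$, so $\tau > 0$ and $0 < s < 1$.
    Thus $\partial_\tau z \geq 0$ and $\partial_s^2 z \leq 0$ there, which contradicts \eqref{eq:z}.
\end{proof}

Separating variables in \eqref{eq:scalar} yields the first main result, which contains \cite[Thm.~1]{gessow}.

\begin{theorem}
    \label{thm:decay}
    Let $J$ be as in Proposition~\ref{prop:comparison}, and let $A = \frac12 \max_s |D_s J(s,0)|$.
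    Then
    \begin{align}
        |J(s,\tau)| &\leq A e^{-\lambda\tau} \sin \pi s, \label{eq:barrier} \\
        \|J(\tau)\| &\leq e^{-\lambda\tau} \|J(0)\|. \label{eq:decay}
    \end{align}
\end{theorem}

\begin{proof}
    By \eqref{eq:length}, $|J(s,0)| \leq 2A \min\{s,1-s\} \leq A \sin \pi s$.
    So Proposition~\ref{prop:comparison} with $h = A e^{-\lambda\tau}\sin \pi s$ gives \eqref{eq:barrier}.

    For \eqref{eq:decay}, let $b_n$ be the Fourier sine coefficients of $|J(s,0)|$, and take
    \begin{equation*}
        h(s,\tau) = \sum_{n \geq 1} b_n e^{-\alpha(n^2\pi^2 - \kappa)\tau} \sin n \pi s .
    \end{equation*}
    As $|J(s,0)|$ is Lipschitz and zero at both ends, $\sum n^2 b_n^2$ is finite, and hence so is $\sum |b_n|$.
    Thus $h$ is continuous up to $\tau = 0$.
    It is non-negative by the weak maximum principle \cite[Sec.~2.3]{evans}, because $e^{-\alpha\kappa\tau} h$ solves the ordinary heat equation with non-negative initial and boundary values.
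    Proposition~\ref{prop:comparison} and Parseval's identity give $\|J(\tau)\| \leq \|h(\tau)\| \leq e^{-\lambda\tau}\|J(0)\|$.
\end{proof}

We also need the fact that solutions of the geodesic equation depend continuously on the initial velocity and on a forcing term.
This is standard ODE theory, and a proof is included in the Appendix.

\begin{lemma}[Continuous dependence]
    \label{lemma:ode}
    Let $\M$ be complete, and let $c_n : [0,1] \to \M$ be smooth curves with $c_n(0) = p$, $c_n'(0) \to w$, and $\int_0^1 |D_s c_n'| \, ds \to 0$.
    Then $c_n(s) \to \exp_p(sw)$ and $|c_n'(s)| \to |w|$, uniformly in $s$.
\end{lemma}

The second main result contains \cite[Thm.~2]{gessow}, with the assumption of completeness made explicit.

\begin{theorem}
    \label{thm:convergence}
    Let $\M$ be complete, and let $c$ be a smooth solution of \eqref{eq:flow} for which $J = \partial_\tau c$ satisfies \eqref{eq:curvature} with $\kappa < \pi^2$.
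    Then there is a geodesic $\gamma$ from $p$ to $q$ such that
    \begin{align}
        \max_s d\bigl(c(s,\tau),\gamma(s)\bigr) &\leq \frac{A}{\lambda} \, e^{-\lambda\tau}, \label{eq:uniform} \\
        d_2\bigl(c(\tau),\gamma\bigr) &\leq \frac{\|J(0)\|}{\lambda} \, e^{-\lambda\tau}. \label{eq:L2}
    \end{align}
\end{theorem}

\begin{proof}
    The initial velocity $v(\tau) = \partial_s c(0,\tau)$ moves in the fixed vector space $T_p\M$, and $v'(\tau) = D_s J(0,\tau)$ by \eqref{eq:commute}.
    Since $J(0,\tau) = 0$, the barrier \eqref{eq:barrier} gives
    \begin{equation*}
        |v'(\tau)| = \lim_{s \downarrow 0} \frac{|J(s,\tau)|}{s} \leq \pi A e^{-\lambda\tau}.
    \end{equation*}
    So $v(\tau)$ has a limit $v_\infty$.
    By \eqref{eq:barrier} again, the acceleration $D_s\partial_s c = J/\alpha$ tends to zero uniformly.
    Lemma~\ref{lemma:ode} now shows that $c(s,\tau) \to \gamma(s) := \exp_p(s v_\infty)$ as $\tau \to \infty$.
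    In particular $\gamma(1) = q$, and
    \begin{equation}
        \label{eq:tail}
        d\bigl(c(s,\tau),\gamma(s)\bigr) \leq \int_\tau^\infty |J(s,\sigma)| \, d\sigma .
    \end{equation}
    Inserting \eqref{eq:barrier} gives \eqref{eq:uniform}.
    Taking $L_2$ norms and using Minkowski's inequality and \eqref{eq:decay} gives \eqref{eq:L2}.
\end{proof}

Exponential convergence in $L_2$ already follows from \eqref{eq:uniform}.
The Fourier series is needed only to express the constants in terms of $\|J(0)\|$.

\section{Scope of the Results}
\label{sec:scope}

This section compares the hypotheses and conclusions above with the remaining statements of \cite{gessow}.
None of it is used in Section~\ref{sec:main}.

\subsection{Rate, Completeness, and Coordinates}
In the Euclidean plane, $c(s,\tau) = (s, e^{-\alpha\pi^2\tau}\sin\pi s)$ solves \eqref{eq:flow} with $\kappa = 0$ and gives equality in \eqref{eq:decay} and \eqref{eq:L2}.
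The same formula defines a solution on the flat cylinder $(\mathbb{R}/3\mathbb{Z}) \times \mathbb{R}$ with the point $(\frac12,0)$ removed.
A geodesic still joins the endpoints around the other side, but the flow converges to no geodesic, since its limit would pass through the puncture.
So completeness, which is implicit in \cite{gessow}, cannot simply be dropped.

It can be replaced by the assumption that $c$ stays in a compact set.
Indeed, a cutoff function patches $g$ to a complete metric without changing it near that set.
The limit is then a geodesic of $g$, and \eqref{eq:tail} holds for $g$.
In either case the flow stays in a compact set, where any global chart or embedding in a Euclidean space has bounded derivative.
Hence \eqref{eq:uniform} and \eqref{eq:L2} also hold for the corresponding Euclidean distance, up to a constant factor.
A solution that is smooth only for $\tau > 0$ is covered by starting from any positive time.

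\subsection{Convergence of the Energy}
For $\E(c) = \frac12\|\partial_s c\|^2$, integration by parts gives
\begin{equation}
    \label{eq:energy}
    \frac{d}{d\tau}\E(c(\tau)) = \int_0^1 \langle D_s J, \partial_s c\rangle \, ds = -\frac{1}{\alpha}\|J(\tau)\|^2 .
\end{equation}
Under the hypotheses of Theorem~\ref{thm:convergence}, the speeds converge by Lemma~\ref{lemma:ode}, so $\E(c(\tau)) \to \E(\gamma)$.
Integrating \eqref{eq:energy} and using \eqref{eq:decay} recovers the energy estimate of \cite{gessow} in the form
\begin{equation*}
    0 \leq \E(c(\tau)) - \E(\gamma) \leq \frac{\|J(0)\|^2}{2\alpha\lambda} \, e^{-2\lambda\tau}.
\end{equation*}

\subsection{Flows Without a Curvature Bound}
Convergence to a single geodesic with no curvature condition is asserted in \cite[Prop.~1]{gessow}.
We neither use nor prove that assertion.
The invariance principle gives only convergence to the \emph{set} of geodesics, and for closed curves Koiso \cite{koiso} showed that the flow can fail to have a limit.
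Convergence to the set follows directly from Lemma~\ref{lemma:ode}.

\begin{proposition}
    \label{prop:set}
    Let $\M$ be complete, and let $c$ be a smooth solution of \eqref{eq:flow}.
    Every sequence $\tau_n \to \infty$ has a subsequence along which $c(\tau_n)$ converges in $L_2$ to a geodesic from $p$ to $q$.
\end{proposition}

\begin{proof}
    By \eqref{eq:energy}, $\|J(\tau)\|^2$ is integrable, so $\delta_n = \int_{\tau_n}^{\tau_n+1}\|J(\tau)\|\,d\tau \to 0$.
    Choose $\sigma_n \in [\tau_n,\tau_n+1]$ with $\|J(\sigma_n)\| \leq \delta_n$.
    By \eqref{eq:length} and \eqref{eq:energy},
    \begin{equation*}
        |\partial_s c(0,\sigma_n)| \leq \sqrt{2\E(c(0))} + \delta_n/\alpha,
    \end{equation*}
    so these vectors converge along a subsequence.
    Along it, $c(\sigma_n)$ converges uniformly to a geodesic by Lemma~\ref{lemma:ode}.
    Finally, $d_2(c(\tau_n),c(\sigma_n)) \leq \delta_n$.
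\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved that a smooth solution of the geometric heat flow equation with fixed endpoints on a complete manifold converges to a geodesic, uniformly and at the rate $\alpha(\pi^2-\kappa)$, whenever \eqref{eq:curvature} holds with $\kappa < \pi^2$.
One sine barrier controls the acceleration of the curve, the motion of its initial velocity, and the distance it has left to travel.
The first two identify the geodesic, and the third gives the rate.
Whether a similar barrier exists for pseudospectral discretizations of the flow is a question for future work.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lemma:ode}]
    We use the nonlinear variation of constants argument of Alekseev and Gr\"obner \cite[Sec.~I.14]{hairer}.
    By \eqref{eq:length}, the speeds $|c_n'|$ converge uniformly to $|w|$, so they are bounded by some $L$.
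    The vectors $y \in T_x\M$ with $d(p,x) \leq L$ and $|y| \leq L$ form a compact set, on which the norm of $(d\exp_x)_y$ is at most some $B$.

    Write $F(t,x,y) = \exp_x(ty)$ and fix $r \in [0,1]$.
    The path
    \begin{equation*}
        \beta(s) = F\bigl(r-s,\, c_n(s),\, c_n'(s)\bigr), \qquad 0 \leq s \leq r,
    \end{equation*}
    runs from $\exp_p(r c_n'(0))$ to $c_n(r)$.
    With any geodesic in place of $c_n$ this path would be constant, so in coordinates $-\partial_t F + \partial_x F \, y = \partial_y F \, \Gamma(y,y)$.
    The chain rule therefore gives
    \begin{equation*}
        \beta' = \partial_y F \, \bigl( c_n'' + \Gamma(c_n',c_n') \bigr) = \partial_y F \, D_s c_n' .
    \end{equation*}
    Here $\partial_y F = t\,(d\exp_x)_{ty}$ has norm at most $B$, so
    \begin{equation*}
        d\bigl(\exp_p(r c_n'(0)),\, c_n(r)\bigr) \leq B \int_0^1 |D_s c_n'| \, ds \to 0 .
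    \end{equation*}
    Since $\exp_p(r c_n'(0)) \to \exp_p(rw)$ uniformly in $r$, the lemma follows.
\end{proof}

\end{document}
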